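# Private Networked Federated Learning for Nonsmooth Objectives with Near-Optimal Communication on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how much communication a network needs to minimize a nonsmooth convex empirical risk under local zero-concentrated differential privacy (zCDP). The answer depends on one graph parameter $\Gamma$, of order between $\sqrt K$ and $K$ for $K$ clients. We give an algorithm that converges at rate $\tilde O(1/n)$ to a near-optimal privacy floor with a fixed total privacy budget. It sends $\tilde O(\Gamma)$ vectors per iteration over the whole network, so accuracy $\varepsilon$ in dimension $P$ costs $\tilde O(\Gamma P/\varepsilon)$ bits. On square grids and expanders, this saves a factor of nearly $\sqrt K$ over existing private methods. We then prove that, for small $\varepsilon$ and polynomially large dimension, every protocol needs $\Omega(\Gamma P/\varepsilon)$ bits on every connected network. The lower bound allows arbitrary messages, unlimited rounds and unlimited local computation.

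**Keywords:** federated learning, networked architecture, differential privacy, nonsmooth objectives, communication complexity.

## 1. Introduction

In networked federated learning, clients train a common model by exchanging messages along the links of a graph. The messages must protect individual records, and their number and length are a main cost of training.

Gauthier, Gratton, Venkategowda and Werner [1] proposed a perturbed linearized ADMM for nonsmooth convex objectives under zCDP [2]. Their main theorem states an $O(1/n)$ rate, with every link carrying a model in every iteration. Their cumulative privacy budget grows exponentially in $n$. The rate also requires $\sum_n1/\eta^{(n)}<\infty$ for the step sizes, while its proof invokes $\eta^{(n)}\to0$. We therefore do not rely on that theorem.

With a server, Lowy and Razaviyayn [3] identified the optimal private error. Gao, Lowy, Zhou and Wright [4] attain it, up to logarithms, for nonsmooth losses in $\tilde O(1/\varepsilon)$ rounds. This is the closest private result, and it sends $\tilde O(K/\varepsilon)$ vectors, whether on a star or along a spanning tree. Without privacy, round-optimal networked methods use all links in each round [5, 6]. Sampling [7] or compression [8] can save a factor $\sqrt K$ on a star, but routing each sampled reply to a hub loses that saving on a square grid. Tyurin [9] studies the different question of running time under link capacities.

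The lower bounds in [5, 7, 8] and the multi-round bounds in [10] restrict the algorithm or its access to the data. For unrestricted protocols, the classical bounds are logarithmic in $1/\varepsilon$ [11, 12], and the bounds of order $P^2$ in [13, 14] concern exact or relative-error linear algebra.

This paper gives matching bounds for each network. Define
$$
\Gamma=\max\ \frac{l\,s\,N^{3/2}}{K}, \tag{1}
$$
where the maximum is over positive integers $l,s$ and families of $N\ge2$ disjoint sets of $s$ clients each, at pairwise graph distance at least $l$. Singletons show that $\Gamma\ge\sqrt K$. Our main result, Theorem IV, is that the optimal total communication is $\tilde\Theta(\Gamma P/\varepsilon)$ bits.

Several ingredients come from earlier work. The algorithm uses per-record Moreau smoothing as in [3, 4], Katyusha's anchor momentum [15], nested variance reduction [16], an extra proximal center as in [17], and network decomposition [18]. The lower bound adapts the protocol cleanup and posterior-mean martingales of Girish, Sinha, Tal and Wu [19]. Its instance is inspired by the nearly singular matrices of [20], and it sums over disjoint cuts as in [21]. The new parts are a multirate polling scheme whose cost is $\Gamma$, and a dual certificate that can be maintained along any protocol.

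Section 2 presents the algorithm. Section 3 analyzes privacy, and Section 4 proves convergence and optimality. Section 5 evaluates $\Gamma$ on common networks.

*Mathematical notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\lambda=1+\log_2K$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## 2. Multirate Private Networked Federated Learning

### 2.1. Distributed Empirical Risk Minimization

The network is a connected undirected graph on $K\ge2$ clients. Client $k$ holds $M_k$ records, which we identify with their losses $\ell_{k,j}$. Any regularizer is included in these losses. The problem is
$$
F^*=\min_{w\in\mathcal W}F(w),\qquad F=\frac1K\sum_{k=1}^K\frac1{M_k}\sum_{j=1}^{M_k}\ell_{k,j},
$$
where $\mathcal W=\{w\in\mathbb R^P:\|w\|\le D\}$.

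**Assumption 1.** *Every loss is convex and $L$-Lipschitz on $\mathcal W$.*

We extend each loss to $\mathbb R^P$ by $w\mapsto\min_{v\in\mathcal W}\{\ell(v)+L\|w-v\|\}$, which preserves both properties.

In a *protocol*, the clients know the graph and have a public random seed and private coins. They send self-delimiting bit strings over links. The schedule of each link is determined by the seed and the earlier traffic on that link, so silence carries no free information. All clients finish with the same model $\hat w\in\mathcal W$.

The *cost* is the expected total number of bits on all links. The *error* is $\mathbb EF(\hat w)-F^*$. Both are taken in the worst case over the data. Given privacy budgets $\varphi_k$, put
$$
\alpha=\max_k\frac{\sqrt P}{M_k\sqrt{K\varphi_k}}.
$$

### 2.2. Clusters and Approximate Objectives

Let the root $o$ be the center of a ball of smallest radius among those containing more than $K/2$ clients. For each scale $l=1,2,4,\dots$, let $V_l$ be the set of clients at distance more than $4\lambda l$ from $o$. At most $\lambda$ of these sets are nonempty.

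Partition $V_l$ into colored clusters as follows. To form one color, let $\mathcal U$ be the set of uncolored clients of $V_l$, and repeat these steps until $\mathcal U$ is empty:

1. Pick $k\in\mathcal U$ and take the least $j\ge0$ such that $|B(k,(j+1)l)\cap\mathcal U|\le2|B(k,jl)\cap\mathcal U|$, where $B$ denotes a graph ball.
2. Make $B(k,jl)\cap\mathcal U$ a cluster, and delete $B(k,(j+1)l)$ from $\mathcal U$.

Here $j\le\log_2K$, and each color covers at least half of the uncolored clients. Thus there are at most $\lambda$ colors. Clusters have diameter at most $2l\log_2K$ in the graph metric, and clusters of one color are more than $l$ apart.

Within each scale and color, order the clusters by decreasing size. Let $R(\mathcal C)=1,2,\dots$ be the rank of cluster $\mathcal C$. Define
$$
\nu_k=\min\Big\{\frac1K,\ \min_{\mathcal C\ni k}\frac{R(\mathcal C)|\mathcal C|}{K^2}\Big\},\qquad \chi^2=\sum_k\frac1{K^2\nu_k}.
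$$
Then $K^{-2}\le\nu_k\le K^{-1}$ and $\chi\ge1$.

Given $\beta>0$, client $k$ replaces each loss by its Moreau envelope
$$
w\mapsto\min_v\Big\{\ell(v)+\frac{\beta_k}2\|v-w\|^2\Big\},\qquad\beta_k=\beta K\nu_k.
$$
The envelope is convex, $L$-Lipschitz and $\beta_k$-smooth, and lies between $\ell-L^2/(2\beta_k)$ and $\ell$. Its gradient takes one proximal evaluation. Write $\tilde F_k$ for the client's average of envelopes, and $\tilde F=K^{-1}\sum_k\tilde F_k$. Then $\tilde F$ is $\beta$-smooth and
$$
0\le F-\tilde F\le L^2\chi^2/(2\beta). \tag{2}
$$
A client with small $\nu_k$ is smoothed more and will be contacted less often.

### 2.3. Privacy Preservation

Fix an integer $r\in[2,K]$ and a power of two $T=2^U\ge K\chi^2$. Set
$$
h=\lfloor\log_rK\rfloor,\quad H=h+1,\quad m_i=r^i,\quad \varepsilon_*=\frac\chi T+\alpha\sqrt H,\quad \kappa=\frac{LT\varepsilon_*}D.
$$
The algorithm runs stages $u=U,\dots,0$, of lengths $T_u=T/2^u$. At each level $i=0,\dots,h$, a stage is divided into *periods* of $m_i$ iterations, the last possibly incomplete.

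The root maintains query points $q_0,\dots,q_h$. In a *poll at level $i$*, the public seed selects the clients independently, with probabilities
$$
\pi_{k,i}=\min\{1,\nu_km_im_{i+1}\}\quad(i<h),\qquad\pi_{k,h}=1.
$$
A selected client replies with $(d_{k,i}+\xi)/(K\pi_{k,i})$, where
$$
d_{k,i}=\nabla\tilde F_k(q_i)-\nabla\tilde F_k(q_{i+1})\quad(i<h),\qquad d_{k,h}=\nabla\tilde F_k(q_h).
$$
For its $j$th reply at this stage and level, it draws fresh private noise $\xi\sim\mathcal N(0,\sigma^2I)$ with
$$
\sigma^2=\frac{2^{u+4}HL^2}{M_k^2\varphi_k}\cdot\frac{(a+j)^2}{a},\qquad a=1+\frac{\pi_{k,i}T_u}{m_i}. \tag{3}
$$

Queries travel down a tree joining $o$ to the selected clients, constructed in Appendix A. Replies are summed on the way up, so each tree edge carries at most three vectors. With $\rho=1/(3K^2T^2)$, queries are rounded to the grid $(\rho D/\sqrt P)\mathbb Z^P$ and replies to $(\rho L/\sqrt P)\mathbb Z^P$.

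**Algorithm 1 (procedure at the root).**

Initialize $w=0$. For $u=U,\dots,0$:

1. Set $\omega=T_u/(8H)$, $\beta=\kappa\omega/8$, $Z=1+\sum_{i=0}^h\omega/m_i$, and $z_0=w$.
2. For $t=1,\dots,T_u$:
   - Let $\bar x_i,\bar z_i$ be the averages of the iterates $x,z$ over the preceding period of level $i$. In the first period, both equal $w$.
   - Set $q_0=Z^{-1}\big(z_{t-1}+\sum_{i=0}^h\omega\bar x_i/m_i\big)$, and $q_i=\bar x_i$ for $i\ge1$.
   - Poll each level $i$ whose period begins at $t$, and store the sum of the replies as $g_i$.
   - Update
$$
z_t=\arg\min_{z\in\mathcal W}\sum_{i=0}^h\Big(\langle g_i,z\rangle+\frac{\kappa}{2m_i}\|z-\bar z_i\|^2\Big),\qquad x_t=q_0+\frac{z_t-z_{t-1}}Z.
$$
3. Replace $w$ by $T_u^{-1}\sum_tx_t$.

Finally, broadcast the rounded $w$. Every client outputs its projection $\hat w$ onto $\mathcal W$.

## 3. Privacy Analysis

**Definition I.** *A protocol is private if, for every client $k$, replacing one of its records changes the law of the seed and the full transcript by at most $\gamma\varphi_k$ in Rényi divergence of every order $\gamma>1$.*

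This is $\varphi_k$-zCDP against an observer of all links. We use three facts from [2]:

- Gaussian noise of variance $\sigma^2$ on a query of $\ell_2$-sensitivity $\Delta$ costs $\Delta^2/(2\sigma^2)$.
- Costs add under adaptive composition and do not increase under post-processing.
- Under $\varphi$-zCDP, changing $j$ records gives KL divergence at most $j^2\varphi$.

**Theorem I.** *Algorithm 1 is private.*

*Proof.* Fix the seed, and hence the schedule. Each record contributes a vector of norm at most $2L/M_k$ to $d_{k,i}$, so the sensitivity is at most $4L/M_k$. By (3), the $j$th reply costs at most
$$
\frac{\varphi_k}{2^{u+1}H}\cdot\frac a{(a+j)^2}.
$$
Since $\sum_{j\ge1}a/(a+j)^2\le1$, the sum over replies, levels and stages is at most $\varphi_k$. All queries, messages and outputs are functions of the noisy replies. ∎

The proof remains valid if the observer knows the data and coins of all other clients. The standard conversion in [2] gives the following.

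**Corollary.** *For every $\delta\in(0,1)$, client $k$ has $(\varphi_k+2\sqrt{\varphi_k\ln(1/\delta)},\delta)$-DP over the entire run, regardless of $T$.*

## 4. Convergence Analysis

### 4.1. Convergence Proof

The first lemma bounds the traffic per iteration. The second describes the progress of one stage.

**Lemma I.** *We have $\chi^2\le1+\lambda^3$. The trees can be chosen so that their expected numbers of edges $b_i$ at level $i$ satisfy*
$$
\sum_{i=0}^h b_i/m_i\le C\sqrt r\,\lambda^4\,\Gamma.
$$

*Proof.* See Appendix A.

**Lemma II.** *If stage $u$ starts at $w$ and ends at $w'$, then, conditionally on the earlier stages,*
$$
\mathbb EF(w')-F^*\le\tfrac18\big(F(w)-F^*\big)+C\,2^uHLD\varepsilon_*.
$$

*Proof.* See Appendix B.

**Theorem II.** *Let $\alpha\le1$. In every dimension, Algorithm 1 makes fewer than $2T$ iterations and satisfies*
$$
\mathbb EF(\hat w)-F^*\le CLD\Big(\frac{H\lambda^{3/2}}T+H^{3/2}\alpha\Big).
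$$
*Its cost is at most $C\sqrt r\,\lambda^4\,\Gamma\,TP\log(KT)$.*

*Proof.* The initial error is at most $LD$. Iterating Lemma II bounds the final error by
$$
8^{-U-1}LD+CHLD\varepsilon_*\sum_{u\ge0}4^{-u}+\rho LD\le CHLD\varepsilon_*.
$$
Lemma I gives the stated form.

Stage $u$ has at most $T_u/m_i+1$ polls at level $i$, and every tree has fewer than $K$ edges. The expected number of transmitted vectors is therefore at most
$$
C\sqrt r\lambda^4\Gamma T+CKH(U+1).
$$
Since $T\ge K$, we have $K(U+1)\le\lambda T$, so the first term dominates.

An Elias code writes a vector of norm $V$ on the reply grid in $O(P\log(2+V/(\rho L)))$ bits, by concavity of the logarithm. Given the seed, (3) and $\alpha\le1$ bound the expected norm of every partial sum by $L(KT)^C$. Each reply thus takes $O(P\log(KT))$ bits in expectation. The same holds for queries. ∎

### 4.2. Optimality

We first consider $N$ players who write bits on a common blackboard. Each knows one function $f_k$, and all must output the same point of the unit ball.

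**Lemma III.** *There is a universal $c_0\in(0,1)$ with the following property. Let $N\ge2$, $J\ge1$ and $P\ge(CJN)^{80}$. There are independent random convex $1$-Lipschitz functions $f_1,\dots,f_N$ such that every randomized blackboard protocol of expected length at most $JNP$ has expected error at least $c_0/(J\sqrt N)$ on $N^{-1}\sum_kf_k$.*

*Proof.* See Appendix C.

**Theorem III.** *Let $\varepsilon\le c/K$ and $P\ge\varepsilon^{-160}$. On every connected network, every protocol with error at most $\varepsilon LD$, private or not, has cost at least $c\,\Gamma P/\varepsilon$.*

*Proof.* Take sets $\mathcal S_1,\dots,\mathcal S_N$ and integers $l,s$ attaining (1). Put $J=c_0s\sqrt N/(2K\varepsilon)$. For small $c$ we have $J\ge1$ and $JN\le c/\varepsilon^2$, so Lemma III applies. Give every record in $\mathcal S_k$ the loss $LDf_k(w/D)$, and give all other records the zero loss.

For $0\le i<\lceil l/2\rceil$, the radius-$i$ neighborhoods of the sets are disjoint. Let $\mathcal E_i$ be the set of links that leave one of these neighborhoods. The sets $\mathcal E_i$ are disjoint. Indeed, a link leaves a given set's neighborhood at only one radius. If it leaves neighborhoods of two different sets at radii $i,i'$, then $i+i'+1\ge l$, which forces $i=i'=\lceil l/2\rceil-1$.

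If the cost is $B$, some $\mathcal E_i$ therefore carries at most $2B/l$ bits in expectation. Let player $k$ simulate the radius-$i$ neighborhood of $\mathcal S_k$ and write its outgoing messages on the board. The remaining clients have known data, so everyone can simulate them using public coins. This is a blackboard protocol of expected length at most $2B/l$.

If $B\le JlNP/2$, Lemma III gives error at least
$$
LD\cdot\frac{Ns}K\cdot\frac{c_0}{J\sqrt N}=2\varepsilon LD.
$$
Hence $B>JlNP/2=c_0\Gamma P/(4\varepsilon)$. ∎

### 4.3. Privacy, Accuracy and Communication Trade-off

Let $\mathcal B(\varepsilon)$ be the least cost of a private protocol with error at most $\varepsilon LD$.

**Theorem IV (main result).** *For every connected network, if $C\lambda^{3/2}\alpha\le\varepsilon\le c/K$ and $P\ge\varepsilon^{-160}$, then*
$$
c\,\frac{\Gamma P}\varepsilon\ \le\ \mathcal B(\varepsilon)\ \le\ C\,\frac{\Gamma P}\varepsilon\,\lambda^7\log\frac1\varepsilon .
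$$
*The upper bound holds in every dimension. For fixed $\gamma\in(0,1]$, it extends to $\varepsilon\ge C\gamma^{-3/2}\alpha$ at the price of a factor $K^{\gamma/2}$.*

*Proof.* The lower bound is Theorem III. For the upper bound, use Theorems I and II with $r=2$ and $T$ the first power of two above $C\lambda^3/\varepsilon$. Then $T\ge K\chi^2$. For the last statement, take $r=\lceil K^\gamma\rceil$, so that $H\le2/\gamma$. ∎

The restriction $\varepsilon\gtrsim\alpha$ is necessary. This floor is known for approximate differential privacy [3], and we include a short proof for our model.

**Proposition I.** *Let $M_k=M$, $\varphi_k=\varphi$ and $P\ge16K\varphi$. Every private protocol has error at least $LD\min\{1,\alpha\}/16$.*

*Proof.* Put $j=\min\{M,\lfloor\frac14\sqrt{P/(K\varphi)}\rfloor\}$ and draw $v$ uniformly from $\{\pm P^{-1/2}\}^P$. Give each client $j$ losses $-L\langle v,\cdot\rangle$ and $M-j$ zero losses.

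Given the seed, the probability of a transcript is a product of one factor per client. Its KL divergence from the all-zero instance is therefore a sum of $K$ divergences, each changing $j$ records of one client. So the transcript and seed carry information at most $K\varphi j^2\le P/16$ about $v$.

The common output is a function of the transcript and seed, because the inputs and coins consistent with them form a product set. For $w\in\mathcal W$, the variable $\langle v,w\rangle$ is subgaussian with variance proxy $D^2/P$. The Donsker–Varadhan inequality gives $\mathbb E\langle v,\hat w\rangle\le D/\sqrt8$. The error is thus at least $LDj/(2M)$, which implies the claim. ∎

## 5. Examples of Networks

Since $sN\le K$, each term in (1) is at most $l\sqrt N$. Also, balls of radius $\lceil l/2\rceil-1$ around one point of each set are disjoint. Two consequences follow:

- Every network satisfies $\Gamma\le\sqrt{2K\cdot\mathrm{diam}}$.
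- If every ball of radius $t\le\mathrm{diam}/2$ contains at least $c(t+1)^2$ clients, then $\Gamma=\Theta(\sqrt K)$.

On an $a\times b$ grid with $a\le b$, these balls contain at least $c\,l\min\{l,a\}$ clients, which gives $\Gamma=O(b)$. The two end quarters give the matching lower bound. Two opposite arcs do the same for a ring.

The table lists numbers of transmitted vectors, up to logarithmic factors.

| Network | Method of [4] on a spanning tree | Algorithm 1 and lower bound |
|---|---|---|
| Star, complete graph, expander | $K/\varepsilon$ | $\sqrt K/\varepsilon$ |
| Square grid | $K/\varepsilon$ | $\sqrt K/\varepsilon$ |
| $a\times b$ grid, $a\le b$ | $ab/\varepsilon$ | $b/\varepsilon$ |
| Path, ring | $K/\varepsilon$ | $K/\varepsilon$ |

A square grid is thus as cheap as a complete graph, up to logarithms, although its diameter has order $\sqrt K$.

## 6. Conclusions and Future Directions

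Private nonsmooth learning admits an $\tilde O(1/n)$ rate down to its privacy floor with $\tilde O(\Gamma)$ transmitted vectors per iteration. In the regime of Theorem IV, no protocol on any network does better by more than logarithmic factors.

The algorithm uses proximal evaluations and knowledge of the topology, and it has not been tested numerically. The lower bound needs a large polynomial dimension, whose exponent we have not optimized. It remains open to remove the logarithmic gaps and to find the optimal cost in small dimension or for $\varepsilon\gg1/K$.

## Appendix A. Proof of Lemma I

**Weights.** There are at most $\lambda$ scales and $\lambda$ colors per scale, and each harmonic sum is at most $\lambda$. Hence
$$
\chi^2\le1+\sum_{\mathcal C}1/R(\mathcal C)\le1+\lambda^3.
$$

We claim that each cluster of scale $l$ satisfies
$$
l\,|\mathcal C|\,R(\mathcal C)^{3/2}/K\le\Gamma. \tag{A.1}
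$$
For rank at least two, apply (1) to subsets of size $|\mathcal C|$ of the first $R(\mathcal C)$ clusters of that color.

For rank one, consider the radius-$l$ neighborhood of $\mathcal C$, which has diameter at most $2\lambda l$. Suppose it contains more than $K/2$ clients. Then the ball defining $o$ has radius at most $2\lambda l$ and meets it, contradicting $\mathcal C\subset V_l$. So at least $K/2$ clients are more than $l$ from $\mathcal C$. Now (1), with $N=2$ and $s=\lceil|\mathcal C|/2\rceil$, gives (A.1).

Writing $\nu(\mathcal C)=\sum_{k\in\mathcal C}\nu_k$, we obtain
$$
\sqrt{\nu(\mathcal C)}\le\frac{|\mathcal C|\sqrt{R(\mathcal C)}}K\le\frac{\Gamma}{l\,R(\mathcal C)}. \tag{A.2}
$$

**Trees.** In each cluster containing a selected client, choose one selected client as representative. Make the following connections by shortest paths:

- Join each selected client to the representative of its scale-$1$ cluster, or to $o$ if it is outside $V_1$. This takes at most $4\lambda$ edges.
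- Join each scale-$l$ representative to the representative of its scale-$2l$ cluster, or to $o$ if it is outside $V_{2l}$. This takes at most $8\lambda l$ edges.

The union connects all selected clients to $o$. Take a spanning tree of it.

A poll at level $i<h$ meets a set $\mathcal C$ with probability at most $\min\{1,rm_i^2\nu(\mathcal C)\}$. Splitting into two geometric series gives
$$
\sum_{i<h}\frac{\min\{1,rm_i^2\nu(\mathcal C)\}}{m_i}\le4\sqrt{r\nu(\mathcal C)}.
$$
Apply this to singletons and to clusters. By (A.2) and $\Gamma\ge\sqrt K$,
$$
\sum_{i<h}\frac{b_i}{m_i}\le16\lambda\sqrt{rK}+32\lambda\sqrt r\,\Gamma\sum_{\mathcal C}\frac1{R(\mathcal C)}\le C\sqrt r\lambda^4\Gamma.
$$
Finally, $b_h/m_h\le K/m_h\le r\le\sqrt r\,\Gamma$. ∎

## Appendix B. Proof of Lemma II

Let $w^\circ$ minimize $\tilde F$ on $\mathcal W$, and put $G=\tilde F-\tilde F(w^\circ)$. Fix an iteration $t$ and define
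$$
\mathcal D(y)=\tilde F(y)-\tilde F(q_0)-\langle\nabla\tilde F(q_0),y-q_0\rangle\ge0.
$$
Define $\mathcal D_k$ from $\tilde F_k$ in the same way.

**Gradient errors.** Since $m_i$ divides $m_{i+1}$, the points used by level $i$ are constant during its period. The differences $d_{k,i}$ telescope, so
$$
\sum_ig_i=\nabla\tilde F(q_0)+\sum_ie_i+e_{\rm rd}.
$$
Here $e_i$ is the sampling and noise error of the unrounded poll. It has mean zero given the history before its period, and that history determines $\bar z_i$.

The term $e_{\rm rd}$ is due to rounding. Using $\pi_{k,i}\ge K^{-2}$, $\beta_k\le\beta\le LT^2\varepsilon_*/D$ and $T\varepsilon_*\ge1$, we get
$$
\|e_{\rm rd}\|\le H(2K^2\beta\rho D+K\rho L)\le HL\varepsilon_*.
$$

Smoothness and convexity give $\|\nabla\tilde F_k(y)-\nabla\tilde F_k(q_0)\|^2\le2\beta_k\mathcal D_k(y)$. The conditional sampling variance at level $i<h$ therefore satisfies, pathwise,
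$$
\sum_k\frac{\pi_{k,i}^{-1}-1}{K^2}\|d_{k,i}\|^2\le\frac{4\beta\,(\mathcal D(q_i)+\mathcal D(q_{i+1}))}{m_im_{i+1}}.
$$
At level $h$ it is zero.

In (3), the index $j$ is one plus a binomial count of earlier selections, independent of the current selection. Its mean and variance are at most $a$, so $\mathbb E(a+j)^2\le5a^2$. Also $m_i/\pi_{k,i}\le m_i+1/\nu_k$. Hence $m_i$ times the second moment of the noise at level $i$ is at most
$$
80\cdot2^uHL^2\alpha^2\,(m_i+K\chi^2+T_u)\le240\cdot2^uHL^2\alpha^2T.
$$
Since $\mathcal D(q_0)=0$, $8\beta/\kappa=\omega$ and $H\alpha^2\le\varepsilon_*^2$, we conclude that
$$
\sum_i\frac{m_i}\kappa\mathbb E\|e_i\|^2\le\sum_i\frac\omega{m_i}\mathbb E\mathcal D(\bar x_i)+240\cdot2^uHLD\varepsilon_*. \tag{B.1}
$$

**One iteration.** We have $Zx_t=z_t+\sum_i\omega\bar x_i/m_i$, $\bar z_0=z_{t-1}$ and $Z\ge\omega$. Smoothness at $q_0$, followed by convexity, gives
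$$
ZG(x_t)\le\sum_i\frac\omega{m_i}\big(G(\bar x_i)-\mathcal D(\bar x_i)\big)+\langle\nabla\tilde F(q_0),z_t-w^\circ\rangle+\frac\kappa{16}\|z_t-\bar z_0\|^2.
$$
The optimality condition for $z_t$ gives
$$
\sum_i\langle g_i,z_t-w^\circ\rangle\le\sum_i\frac\kappa{2m_i}\big(\|\bar z_i-w^\circ\|^2-\|z_t-w^\circ\|^2-\|z_t-\bar z_i\|^2\big).
$$
Since $\mathbb E\langle e_i,\bar z_i-w^\circ\rangle=0$, Young's inequality gives
$$
-\mathbb E\langle e_i,z_t-w^\circ\rangle\le\frac{m_i}\kappa\mathbb E\|e_i\|^2+\frac\kappa{4m_i}\mathbb E\|z_t-\bar z_i\|^2.
$$
Combine these three inequalities with (B.1) and the rounding bound. The terms $\mathcal D(\bar x_i)$ cancel, and the terms $\|z_t-\bar z_i\|^2$ have negative total coefficients. This leaves
$$
\begin{aligned}
\mathbb EG(x_t)\le{}&\sum_i\frac\omega{m_i}\mathbb E[G(\bar x_i)-G(x_t)]\\
&+\sum_i\frac\kappa{2m_i}\mathbb E\big[\|\bar z_i-w^\circ\|^2-\|z_t-w^\circ\|^2\big]+C2^uHLD\varepsilon_*.
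\end{aligned}
$$

**Summation.** Since $G$ is convex and nonnegative on $\mathcal W$, Jensen's inequality over each period gives $\sum_t[G(\bar x_i)-G(x_t)]\le m_iG(w)$. The same argument applies to $\|\cdot-w^\circ\|^2$ and the iterates $z_t$. Therefore
$$
\mathbb EG(w')\le\frac{H\omega}{T_u}G(w)+\frac{2H\kappa D^2}{T_u}+C2^uHLD\varepsilon_*\le\frac{G(w)}8+C2^uHLD\varepsilon_*.
$$
By (2), the smoothing error is at most $32HL^2\chi^2/(\kappa T_u)\le32\cdot2^uHLD\varepsilon_*$. Passing from $\tilde F$ to $F$ proves the lemma. ∎

## Appendix C. Proof of Lemma III

Notation in this appendix is local. We construct a dual certificate along the protocol and show that its squared size grows by $O(1)$ per $NP$ bits on average. A small certificate prevents the output from being much better than the origin.

By Markov's inequality, we may fix all coins at the price of a factor three in both length and error. We also discard fewer than $N$ coordinates so that $N$ divides $P$. After replacing $J$ by $6J$, it suffices to treat deterministic protocols of expected length at most $B=JNP$. Every node of such a protocol is a product set of inputs, and the common output is constant on each leaf.

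Put $p=1/N$ and $\Lambda=C_1JN$, where $C_1$ is a large constant chosen last. We may assume $P\ge\Lambda^{80}$. No other constant below depends on $C_1$.

Let $G_1,\dots,G_N$ be independent $P\times pP$ standard Gaussian matrices. Player $k$ receives the orthogonal projection $\Pi_k$ onto the range of $G_k$. For a fixed unit vector $b$, set
$$
2f_k(w)=\|\Pi_kw\|-\mu\langle b,w\rangle,\qquad \Phi=\frac2N\sum_kf_k.
$$
The number $\mu\le1$ is fixed in C.5 and depends only on $J$ and $N$. At a node of the protocol, let $A_k$ be the conditional mean of $\Pi_k$, and put $X_k=A_k-pI$. Note that $0\preceq A_k\preceq I$.

### C.1. Information and cleanup

Rotation invariance gives $\mathbb E[G_kG_k^{\mathsf T}\mid\Pi_k]=P\Pi_k$. Let $X$ be symmetric with eigenvalues $x_i\in[-1,1]$. Jensen's inequality and the chi-square moment generating function give
$$
\ln\mathbb E e^{\frac P4\langle X,\Pi_k-pI\rangle}\le\frac{pP}2\sum_i\Big(-\ln\big(1-\tfrac{x_i}2\big)-\tfrac{x_i}2\Big)\le\frac P{16}\|X\|_F^2.
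$$
Take $X=X_k$, and apply Jensen's inequality on player $k$'s side of the node. That side has probability at most $\exp(-3P\|X_k\|_F^2/16)$. Multiplying over the players,
$$
\sum_k\|X_k\|_F^2\le\frac6P\ln\frac1{\Pr(\text{node})}. \tag{C.1}
$$
Entropy is at most expected length. So, at the end of any protocol, the left side has mean at most $6/P$ times the expected length.

Put $\eta=4/\sqrt P$. Call player $k$ *clean* if the conditional variance of $a^{\mathsf T}\Pi_ka'$ is at most $\eta$ for all unit vectors $a,a'$. Initially this variance is at most $1/P$, by the same Gaussian comparison.

Modify the protocol as follows. After each original bit, as long as the speaker is not clean, it announces the sign of $Y=a^{\mathsf T}(\Pi_k-A_k)a'$ for a violating pair determined by the node. Since $|Y|\le1$, we have $\mathbb E|Y|>\eta$. Each extra bit thus changes $A_k$ by more than $\eta^2$ in conditional mean squared Frobenius norm.

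Let $B'$ be the expected number of extra bits in any finite truncation of the new protocol. Orthogonality of martingale increments and (C.1) give $\eta^2B'\le6(B+B')/P$, so $B'\le B$. The new protocol therefore has expected length at most $2B$.

A *step* is an original bit together with its extra bits. Only the speaker's posterior changes during a step, and everyone is clean between steps. Let $\Delta_s$ be the change in the speaker's $A_k$ at step $s$. Then $\|\Delta_s\|\le1$ and
$$
\mathbb E\sum_s\|\Delta_s\|_F^2\le12JN. \tag{C.2}
$$

### C.2. The certificate

Start with $x=(1-p)b$ and $y_k=pb$, and always write $v_k=x+y_k$. When player $k$ speaks at step $s$, put $u_s=\Delta_sv_k(s-1)$ and update
$$
x\leftarrow x-u_s,\qquad y_k\leftarrow y_k+u_s,\qquad y_j\leftarrow y_j-\frac{u_s}{N-1}\quad(j\ne k).
$$
The $u_s$ are martingale differences, and $\sum_ky_k=b$ at all times.

Let $q=N/(N-1)\le2$. The speaker's $v_k$ is unchanged, while every other $v_j$ changes by $-qu_s$. Consequently, the defect
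$$
e_k=A_kv_k-y_k
$$
starts at zero, is unchanged when $k$ speaks, and changes by $-qX_ku_s$ otherwise.

Divide the steps into *phases*. A player is *heavy* if its current $A_k$ differs from its value at the start of the phase by more than $1/4$ in operator norm. A phase is completed as soon as $\lfloor N/2\rfloor$ players are heavy. Only one player changes per step, so at least $N/2$ players are not heavy at any time in a phase, including its end.

Define the linear map
$$
Z_s:u\mapsto\big((X_ku)_k,\ (\langle y_k,u\rangle)_k,\ \langle x,u\rangle\big),
$$
using the values at time $s$. Let $\tau$ be the first time at which the protocol ends, $\|Z_s\|_F>\Lambda$, or $I_0=\lceil23040J\rceil$ phases have been completed. Stop all processes, and end the current phase, at $\tau$. All the vectors then have norm $O(\Lambda)$, and $\|u_s\|\le2\Lambda\|\Delta_s\|$. Take $C_1$ large enough that $\Lambda\ge\max\{I_0,12JN\}$.

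### C.3. New increments are almost orthogonal to the past

Let $\sigma(s)$ be the start of the phase containing step $s$. We claim that
$$
\mathbb E\sum_{s\le\tau}\big(\|Z_{s-1}u_s\|^2+\|Z_{\sigma(s)}u_s\|^2\big)\le C\Lambda^{-14}. \tag{C.3}
$$

Put $\theta=\Lambda^{-9}$. Start a new *block* whenever a phase starts, or $Z$ has moved by more than $\theta$ in Frobenius norm since the current block began. By (C.2), the martingale $Z$ has expected quadratic variation at most $13\Lambda^3$. The expected number of blocks is therefore at most $I_0+13\Lambda^3/\theta^2\le14\Lambda^3/\theta^2$.

Consider a block starting at time $t<\tau$. If player $k$ speaks at step $s$ of this block, then
$$
\|Z_{s-1}u_s-Z_t\Delta_sv_k(t)\|\le4\theta\Lambda\|\Delta_s\|.
$$
Let $\mathbb E_t$ denote expectation given the history at time $t$. Martingale orthogonality, followed by cleanness applied to each row of $Z_t$, gives
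$$
\mathbb E_t\sum_{s>t:\ k\text{ speaks}}\|Z_t\Delta_sv_k(t)\|^2\le\mathbb E_t\|Z_t(\Pi_k-A_k(t))v_k(t)\|^2\le4\eta\Lambda^4.
$$
Both estimates also hold with $Z_{\sigma(s)}$ in place of $Z_{s-1}$ and $Z_t$. Summing over players and blocks bounds the left side of (C.3) by $C(\theta^2\Lambda^3+\eta\Lambda^8/\theta^2)$. Since $\eta\le4\Lambda^{-40}$, the claim follows.

Call a random variable *negligible* if its mean absolute value is $O(\Lambda^{-6})$. We write $\simeq$ and $\lessapprox$ for equality and inequality up to a negligible term. For a phase $(\sigma,\sigma']$, put $\zeta_k=y_k(\sigma')-y_k(\sigma)$. By (C.3) and martingale orthogonality, the following are negligible:

- $\Lambda\|e_k\|$ at any stopping time;
- $\Lambda\|X_k(\sigma)\zeta_k\|$;
- any sum $\sum_s\langle a_s,u_s\rangle$ over one phase or over all steps, where $a_s$ is a predictable combination of $x(s-1)$, $y_k(s-1)$ and $y_k(\sigma(s))$ with bounded coefficients.

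### C.4. Each phase makes bounded progress

Put $\psi_k=v_k^{\mathsf T}(A_k-A_k^2)v_k\ge0$. Substituting $y_k=A_kv_k-e_k$ shows that, at any stopping time,
$$
\langle x,y_k\rangle\simeq\psi_k,\qquad y_k^{\mathsf T}(I-A_k)y_k\lessapprox\psi_k. \tag{C.4}
$$
Also, $\sum_k\langle x,y_k\rangle=\langle x,b\rangle$ is a bounded martingale with mean $1-p$. Hence, at any stopping time,
$$
\mathbb E\sum_k\psi_k\le C. \tag{C.5}
$$

Fix the $i$th phase $(\sigma,\sigma']$, taken to be empty if $\tau$ comes first. Let $S_i$ be the sum of $\|u_s\|^2$ over this phase, and let $S_{i,k}$ be the part contributed by player $k$. Expanding the updates and discarding the negligible linear terms gives
$$
\langle x,y_k\rangle\Big|_\sigma^{\sigma'}\simeq\frac{S_i}{N-1}-qS_{i,k},\qquad \|\zeta_k\|^2\simeq S_{i,k}+\frac{S_i-S_{i,k}}{(N-1)^2}.
$$
Together with (C.4) and $\psi_k(\sigma)\ge0$, these imply
$$
\frac{S_i}{N-1}\lessapprox2\|\zeta_k\|^2+\psi_k(\sigma'). \tag{C.6}
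$$

If $k$ is not heavy at $\sigma'$, then $1-p\ge1/2$ gives
$$
\tfrac14\|\zeta_k\|^2-\|\zeta_k\|\,\|X_k(\sigma)\zeta_k\|\le\zeta_k^{\mathsf T}(I-A_k(\sigma'))\zeta_k\le2t_k,
$$
where
$$
t_k=\sum_{y\in(y_k(\sigma),\,y_k(\sigma'))}y^{\mathsf T}(I-A_k(\sigma'))y\ge0.
$$
In the term with $y_k(\sigma)$, replacing $A_k(\sigma')$ by $A_k(\sigma)$ does not change the mean. So (C.4) and (C.5) give $\mathbb E\sum_kt_k\le C$.

Sum (C.6) over the players that are not heavy. There are at least $N/2$ of them. Bounding the error terms by their absolute values and extending the sum to all players,
$$
\tfrac12\mathbb ES_i\le\mathbb E\sum_k\big(16t_k+\psi_k(\sigma')\big)+O(N\Lambda^{-6})\le C.
$$
Thus $S=\sum_{s\le\tau}\|u_s\|^2$ satisfies $\mathbb ES\le C_2I_0$ for a universal $C_2\ge1$.

Put $s_0=40C_2I_0=O(J)$. Let $\mathcal A$ be the event that the protocol has ended at time $\tau$ and $S\le s_0$. It can fail in three ways, each with probability at most $1/40$:

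1. $S>s_0$. This is bounded by Markov's inequality.
2. $I_0$ phases are completed. A completed phase moves $(A_k)_k$ by at least $N/48$ in squared Frobenius norm. By (C.2), at most $576J$ phases are completed on average.
3. $\|Z_\tau\|_F>\Lambda$. Here $\mathbb E\|Z_\tau\|_F^2\le1+12JN+3C_2I_0\le\Lambda^2/40$ for large $C_1$.

Hence $\Pr(\mathcal A)\ge0.9$.

### C.5. The output barely improves on the origin

Set $\mu=(N(1+4s_0))^{-1/2}$. At time $\tau$, cleanness and the bound on $e_k$ give
$$
\|\Pi_kv_k\|^2\simeq v_k^{\mathsf T}A_kv_k\simeq\langle v_k,y_k\rangle.
$$
The last quantity starts at $p$. Apart from negligible linear terms, it increases by $pq^2\|u_s\|^2$ when another player speaks and is unchanged otherwise. Thus $\|\Pi_kv_k\|^2\lessapprox p(1+4S)$. On $\mathcal A$, it follows that
$$
\|\Pi_kv_k\|\le\frac1{\mu N}+\gamma_k,\qquad\text{where }\gamma_k\ge0\text{ and }\mathbb E\gamma_k=O(\Lambda^{-3}).
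$$

The variable $1_{\mathcal A}\hat w$ is determined by the history at time $\tau$. Since $b=\sum_k(A_kv_k-e_k)$,
$$
\begin{aligned}
\mu\,\mathbb E[1_{\mathcal A}\langle b,\hat w\rangle]
&=\mu\sum_k\mathbb E\big[1_{\mathcal A}\big(\langle\Pi_kv_k,\Pi_k\hat w\rangle-\langle e_k,\hat w\rangle\big)\big]\\
&\le\frac1N\sum_k\mathbb E[1_{\mathcal A}\|\Pi_k\hat w\|]+C\Lambda^{-2}.
\end{aligned}
$$
In other words,
$$
\mathbb E[1_{\mathcal A}\Phi(\hat w)]\ge-C\Lambda^{-2}. \tag{C.7}
$$

### C.6. The optimum is negative

We use two published estimates for standard Gaussian matrices:

- A $P\times m$ matrix has least singular value at least $\sqrt P-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [22].
- For a universal $C_3\ge1$, the $j$th smallest singular value of a $P\times P$ matrix is at most $C_3j/\sqrt P$ with probability at least $1-e^{-cj}$ ([23]; see also [24, Corollary 1.11]).

Take $j=\lfloor P/(128C_3^2(1+4s_0))\rfloor$, which is large because $P\ge\Lambda^{80}$. Let $E$ be the span of the left singular vectors of $G=[G_1,\dots,G_N]$ for its $j$ smallest singular values. This subspace is uniformly distributed. So the squared norm of the projection of $b$ onto $E$ has mean $j/P$ and variance at most $2j/P^2$. By Chebyshev's inequality, it is at least $j/(2P)$ with probability at least $1-8/j$.

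With probability at least $1/2$, this event holds, the second estimate holds for $G$, and every $G_k$ has least singular value at least $\sqrt P/4$. In that case, let $w$ be the normalized projection of $b$ onto $E$. Then $\|\Pi_kw\|\le4\|G_k^{\mathsf T}w\|/\sqrt P$, and
$$
\Phi(w)\le\frac{4\|G^{\mathsf T}w\|}{\sqrt{NP}}-\mu\sqrt{\frac j{2P}}\le\frac1{\sqrt N}\Big(\frac{4C_3j}P-\frac{8C_3j}P\Big)\le-\frac c{J\sqrt N}.
$$

Let $\Phi^*$ be the minimum of $\Phi$ on the unit ball. We always have $\Phi^*\le\Phi(0)=0$, and the event just described meets $\mathcal A$ with probability at least $0.4$. By (C.7),
$$
\mathbb E[\Phi(\hat w)-\Phi^*]\ge\mathbb E[1_{\mathcal A}(\Phi(\hat w)-\Phi^*)]\ge\frac{0.4\,c}{J\sqrt N}-\frac C{\Lambda^2}.
$$
Taking $C_1$ large completes the proof. ∎

## References

[1] F. Gauthier, C. Gratton, N. K. D. Venkategowda, S. Werner. Private networked federated learning for nonsmooth objectives. arXiv:2306.14012, 2023.

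[2] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[3] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR, 2023.

[4] C. Gao, A. Lowy, X. Zhou, S. J. Wright. Private heterogeneous federated learning without a trusted server revisited. ICML, 2024.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.

[6] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Mathematical Programming, 2020.

[7] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[8] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.

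[9] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[10] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[11] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.

[12] J. H. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[13] S. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. SODA, 2020.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[15] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

[16] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

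[17] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[18] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.

[19] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.

[20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[21] A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. FOCS, 2014.

[22] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[23] S. J. Szarek. Condition numbers of random matrices. Journal of Complexity, 1991.

[24] F. Wei. Upper bound for intermediate singular values of random matrices. Journal of Mathematical Analysis and Applications, 2017; arXiv:1606.03931.
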